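\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Exact Higher Order Unscented Transforms:\\ The Trade-off Between $\sigma$-Points and Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher order unscented transform of Easley and Berry matches four moments of a distribution on $\R^d$ up to a tolerance $\tau$. Its condition number, the sum of the absolute weights, grows at least like $1/\tau$. We show that for fixed $k\ge3$ and any $0<\eps\le1$, every distribution with a finite $k$th moment has $O(d^{k-1}/\eps)$ $\sigma$-points that match all moments through order $k$ exactly, with condition number at most $1+\eps$. The $\sigma$-points are localized: their $k$th absolute moment, taken with absolute weights, is at most $1+\eps$ times that of the distribution. Alternatively, for a distribution on a Euclidean ball, they can be placed in that ball. Under either localization requirement we prove that the worst-case number of $\sigma$-points has order $d^k/(1+\eps d)$, uniformly in $d$ and $0\le\eps\le1$, with constants depending only on $k$. The same order governs the worst-case length of an exact rank-1 decomposition of a symmetric $k$-tensor whose weight is within a factor $1+\eps$ of the nuclear norm. For a finite ensemble in a ball, the $\sigma$-points are computed by a deterministic algorithm in polynomially many operations.
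\end{abstract}

\section{Introduction}

Many computations in uncertainty quantification and filtering come down to evaluating $\E[f(X)]$, where $X$ is a random vector in $\R^d$ and each evaluation of $f$ is expensive. A quadrature rule replaces the expectation by a finite sum,
\begin{equation}\label{rule}
\E[f(X)]\approx\sum_{i=1}^N w_i f(\sigma_i),
\end{equation}
whose nodes $\sigma_i$ are known in filtering as $\sigma$-points. The rule has \emph{degree of exactness $k$} if \eqref{rule} is an equality for all polynomials of degree at most $k$, that is, if it matches all moments through order $k$.

Three things determine whether such a rule is useful. The number $N$ is its cost. The \emph{condition number} $\kappa=\sum_i|w_i|$ is the factor by which errors in the values of $f$ can be amplified; it equals $1$ exactly when no weight is negative. Finally, the nodes must be localized where $X$ lives, since otherwise exactness on polynomials says little about other functions. This paper determines how these requirements constrain one another when $k$ is fixed and $d$ is large.

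The unscented transform \cite{JU} has degree of exactness two and uses $2d+1$ points. Easley and Berry \cite{EB} extended it to the skewness and kurtosis of an arbitrary distribution by means of approximate rank-1 decompositions. Their higher order unscented transform (HOUT) matches these two tensors up to a tolerance $\tau$. For moment tensors of bounded norm their analysis gives $O(d^4\log(1/\tau))$ points, and $\kappa$ grows at least like $1/\tau$. Other extensions match only the diagonal entries of the higher moments \cite{GenUT}, treat special distributions \cite{CUT}, or search for a sparse rule by numerical optimization \cite{UUT}.

For exact rules that apply to every distribution, two extremes are known. At one extreme, the theorem of Tchakaloff and Richter \cite{Tch,Ri,BaT} gives $\kappa=1$ with at most $\binom{d+k}{k}\sim d^k/k!$ nodes in the support of $X$. Di Dio and Kummer \cite{dDK} showed that this number is asymptotically necessary for positive rules of even degree $k\ge4$. Randomized constructions of stable rules \cite{MN,BNT} also use on the order of $d^k$ nodes or more. At the other extreme, Blekherman and Teitler \cite{BlT} showed that every real symmetric $k$-tensor, $k\ge3$, is a combination of at most $(2+o(1))d^{k-1}/k!$ rank-1 tensors. For nonsymmetric $3$-tensors, Buczy\'nski and Micha{\l}ek \cite{BM} recently reached the parameter count asymptotically. These rank bounds save a factor of order $d$, but they do not control the size of the terms. Random sampling controls the size of the terms, but gives approximate decompositions \cite{ERV}.

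We find the whole curve between the two extremes, up to constants. Fix $k\ge3$, let $0\le\eps\le1$, and ask for degree of exactness $k$ with $\kappa\le1+\eps$ and localized nodes. Localization means either that $X$ and the nodes lie in the unit ball, or that $\sum_i|w_i||\sigma_i|^k\le(1+\eps)\E|X|^k$. In both cases the number of nodes needed for the worst distribution lies between two positive constants, depending only on $k$, times
\begin{equation}\label{law}
\frac{d^k}{1+\eps d}.
\end{equation}
In particular, the four moments of the HOUT can be matched exactly by $O(d^3/\eps)$ localized points with $\kappa\le1+\eps$, and for $1/d\le\eps\le1$ this order cannot be improved. Any fixed amount of negative weight saves a factor of order $d$ over the best positive rules, while an amount below $1/d$ saves at most a constant factor.

The construction starts from a finite ensemble with the right moments. We first discard most of its points, and compensate by allowing the remaining ones to use first derivatives. This step is a block version of the greedy removal method of de Hoog and Mattheij \cite{dHM} and Avron and Boutsidis \cite{AB}, which has also been used to round experimental designs \cite{WYS}. We then remove the derivatives at no cost in conditioning, using the interpolation formula of M.~Riesz \cite{Riesz}. The lower bound uses a form with many sharp maxima on the sphere, built with a device of Nesterov \cite{Nes} for turning quartic forms into cubic ones.

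Section~\ref{sec:background} collects background. In Section~\ref{sec:rank1} we construct short exact rank-1 decompositions of nearly minimal weight. Section~\ref{sec:transform} defines the transform and proves the upper bound in \eqref{law}, and Section~\ref{sec:optimal} proves the lower bound. Section~\ref{sec:conclusions} discusses what remains open. Three longer proofs are in the appendices.

\section{Background}\label{sec:background}

We recall the HOUT and positive rules in Section~\ref{sec:hout}, the nuclear norm in Section~\ref{sec:tensors}, and Riesz's formula in Section~\ref{sec:riesz}. Throughout, $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices and tensors), and $B$ is the closed unit ball of $\R^d$. We write $\Pk_k$ for the polynomials of degree at most $k$ on $\R^d$, and
\[
m=\dim\Pk_{k-1}=\binom{d+k-1}{k-1}.
\]
A \emph{form} is a homogeneous polynomial. The symbols $c_k,C_k,K_k$ denote positive constants depending only on $k$.

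\subsection{The Higher Order Unscented Transform and Positive Rules}\label{sec:hout}

The HOUT has $2(d+J+L)+3$ points, where $J$ and $L$ are the lengths of greedy rank-1 approximations of the skewness and kurtosis. It matches the mean and covariance exactly, and the next two moments up to Frobenius error $\tau$ \cite[Theorem~4.2 and Corollary~4.3]{EB}. The error is made small by moving $2d$ of the points to within $O(\sqrt\tau)$ of the mean, and their weights are then of order at least $1/\tau$. Sharper estimates for best rank-1 approximation \cite{KT} lower the bound on $J+L$ to $O(d^3\log(1/\tau))$, but they remove neither the tolerance nor the large weights.

Our starting ensemble is supplied by the following classical result.

\begin{theorem}[Richter--Tchakaloff \cite{Ri,BaT}]\label{richter}
Let $X$ take values in a Borel set $\Omega\subset\R^d$, and let $\mathcal F$ be a finite-dimensional space of Borel functions with $\E|f(X)|<\infty$ for all $f\in\mathcal F$. There is a rule with positive weights and at most $\dim\mathcal F$ nodes in $\Omega$ that gives $\E[f(X)]$ exactly for all $f\in\mathcal F$.
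\end{theorem}

\subsection{Tensors and the Nuclear Norm}\label{sec:tensors}

\begin{definition}[Weight and nuclear norm]
A \emph{rank-1 decomposition} of a symmetric $k$-tensor $T$ on $\R^d$ is an identity $T=\sum_{i=1}^N\lambda_iy_i^{\otimes k}$ with $\lambda_i\in\R$ and $|y_i|=1$. Its \emph{length} is $N$ and its \emph{weight} is $\sum_i|\lambda_i|$. The \emph{nuclear norm} $\|T\|_*$ is the least weight of a rank-1 decomposition.
\end{definition}

By compactness and Carath\'eodory's theorem, the least weight is attained by a decomposition of length at most $\binom{d+k-1}{k}+1$; see \cite{FL} for more on this norm. Every form of degree $k$ can be written as $p(y)=\langle S,y^{\otimes k}\rangle$ with $S$ symmetric. Hence two decompositions represent the same tensor if and only if they give the same value $\sum_i\lambda_ip(y_i)$ for all such forms.

\subsection{Riesz's Interpolation Formula}\label{sec:riesz}

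For a $C^1$ function $f$ on $\R^n$, $n\ge2$, define a vector field on the unit sphere by
\begin{equation}\label{field}
G_f(z)=f(z)\,z+\frac1k\,(I-zz^\top)\nabla f(z).
\end{equation}
Its radial component is $z\cdot G_f(z)=f(z)$. Given a unit vector $z$ and any $u\in\R^n$, write
\begin{equation}\label{angle}
u=|u|\,(z\cos\alpha+t\sin\alpha),\qquad 0\le\alpha\le\pi,\quad |t|=1,\quad t\perp z.
\end{equation}
If $\phi(\theta)=f(z\cos\theta+t\sin\theta)$, then
\begin{equation}\label{jet}
u\cdot G_f(z)=|u|\Big(\phi(0)\cos\alpha+\frac{\phi'(0)}{k}\sin\alpha\Big).
\end{equation}
We use the Fej\'er kernel
\[
F(\theta)=\sum_{|l|<2k}\Big(1-\frac{|l|}{2k}\Big)e^{\mathrm il\theta}=\frac{\sin^2k\theta}{2k\sin^2(\theta/2)}\ge0,
\]
and for $j=0,\dots,2k-1$ we set
\begin{equation}\label{circle}
\theta_j=\frac{\alpha+j\pi}{k},\qquad y_j(z,u)=z\cos\theta_j+t\sin\theta_j,\qquad \gamma_j(z,u)=\frac{F(\theta_j)}{2k}.
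\end{equation}
The next lemma is the form of Riesz's formula that underlies the Bernstein--Szeg\H{o} inequality \cite{Riesz}, \cite[Chapter~X]{Zyg}. We include the short proof.

\begin{lemma}\label{riesz}
The numbers $\gamma_j=\gamma_j(z,u)$ are nonnegative and sum to $1$. For every polynomial $p$ of degree at most $k$ on $\R^n$, with $y_j=y_j(z,u)$,
\[
u\cdot G_p(z)=|u|\sum_{j=0}^{2k-1}(-1)^j\gamma_j\,p(y_j).
\]
\end{lemma}

\begin{proof}
For an integer $\nu$, the average of $e^{\mathrm i\nu\theta_j}$ over $j$ is $e^{\mathrm i\nu\alpha/k}$ if $2k$ divides $\nu$, and is zero otherwise. This gives $\sum_j\gamma_j=1$. The restriction of $p$ to the circle is a trigonometric polynomial of degree at most $k$. So by \eqref{jet} it suffices to test $\phi(\theta)=e^{\mathrm is\theta}$ with $|s|\le k$. Since $(-1)^j=e^{\mathrm i\alpha}e^{-\mathrm ik\theta_j}$, only the frequencies $l=k-s$ and $l=-k-s$ of $F$ contribute, and
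\[
\sum_j(-1)^j\gamma_je^{\mathrm is\theta_j}=e^{\mathrm i\alpha}\Big(\frac{k+s}{2k}+\frac{k-s}{2k}e^{-2\mathrm i\alpha}\Big)=\cos\alpha+\frac{\mathrm is}{k}\sin\alpha.\qedhere
\]
\end{proof}

\section{Exact Rank-1 Decomposition}\label{sec:rank1}

The next theorem takes the place of the approximate decomposition in \cite[Theorem~3.1]{EB}. It shortens any given decomposition with almost no increase in weight.

\begin{theorem}\label{decomp}
Let $d,k\ge2$, $\eta>0$ and $m_0=\binom{d+k-2}{k-1}$. If a symmetric $k$-tensor $T$ on $\R^d$ has a rank-1 decomposition of weight $A$, then it has one of weight at most $(1+\eta)A$ and length at most
\[
k\Big(m_0+\Big\lceil\frac{m_0}{2\eta}\Big\rceil\Big).
\]
In particular, this holds with $A=\|T\|_*$.
\end{theorem}

The proof rests on a pruning lemma for rules with vector weights. What matters is that the number of points does not depend on the dimension $n$ of those weights.

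\begin{lemma}\label{prune}
Let $V$ be a space of real functions on a set, and let $W'$ be a space of $\R^n$-valued functions on the same set, with $\dim V+\dim W'\le\bar m$ for an integer $\bar m\ge1$. Put $W=V^n+W'$, where $V^n$ consists of the fields whose components lie in $V$. Let $\eta>0$ and $N=\bar m+\lceil\bar m/(2\eta)\rceil$. Given points $\hat z_1,\dots,\hat z_s$ and vectors $a_1,\dots,a_s\in\R^n$, there are points $z_1,\dots,z_N$ among the $\hat z_j$, possibly repeated, and vectors $u_1,\dots,u_N\in\R^n$ such that
\[
\sum_{i=1}^Nu_i\cdot G(z_i)=\sum_{j=1}^sa_j\cdot G(\hat z_j)\quad\text{for all }G\in W,\qquad
\sum_{i=1}^N|u_i|\le(1+\eta)\sum_{j=1}^s|a_j|.
\]
\end{lemma}

\begin{proof}
If all $a_j$ vanish there is nothing to prove. Otherwise we may assume that all are nonzero and $\sum_j|a_j|=1$. Form a list in which $\hat z_j$ appears $n_j=\lceil sN|a_j|\rceil$ times, each time with the vector $a_j/n_j$. This list represents the given functional on $W$. Its length $R_0$ satisfies $sN\le R_0\le s(N+1)$, and the sum of the squared norms of its vectors is $\sum_j|a_j|^2/n_j\le1/(sN)$.

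Now consider any representing list $(z_i,u_i)_{i=1}^R$ with $R>N$, and write $u=(u_i)\in(\R^n)^R$. Let $\Pi$ be the orthogonal projection onto $\{(G(z_i))_{i=1}^R:G\in W\}$. Adding to $u$ a vector in the kernel of $\Pi$ does not change the functional, so we may replace $u$ by $\Pi u$ without increasing $|u|$.

Let $\Pi_{ii}$ be the $n\times n$ diagonal blocks of $\Pi$, and let $\ell_i\in[0,1]$ be their operator norms. We have $\Pi=\Pi^V\otimes I_n+\Pi'$, where $\Pi^V$ projects $\R^R$ onto the restriction of $V$ to the list, and $\Pi'$ is an orthogonal projection of rank at most $\dim W'$. Therefore
\[
\sum_i\ell_i\le\sum_i\big(\Pi^V_{ii}+\operatorname{tr}\Pi'_{ii}\big)\le\dim V+\dim W'\le\bar m.
\]
Thus $\sum_i(1-\ell_i)\ge R-\bar m>0$, and there is an index $i$ with $\ell_i<1$ and
\[
\frac{|u_i|^2}{1-\ell_i}\le\frac{|u|^2}{R-\bar m}.
\]
Let $b\in(\R^n)^R$ have $i$th entry $(I-\Pi_{ii})^{-1}u_i$ and all other entries zero. The vector $u'=u-(I-\Pi)b$ represents the same functional, and $u'_i=0$. Since $u=\Pi u$ is orthogonal to $(I-\Pi)b$,
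\[
|u'|^2=|u|^2+u_i^\top(I-\Pi_{ii})^{-1}u_i\le\frac{R-\bar m+1}{R-\bar m}\,|u|^2.
\]
Delete the $i$th entry and repeat until $N$ entries remain. The factors telescope, so the final vector satisfies
\[
|u|^2\le\frac1{sN}\cdot\frac{R_0-\bar m+1}{N-\bar m+1}\le\frac{N+1}{N(N-\bar m+1)}\le\frac1{N-\bar m}.
\]
By the Cauchy--Schwarz inequality, $\sum_i|u_i|\le\sqrt{N/(N-\bar m)}\le\sqrt{1+2\eta}\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{decomp}]
Let $T=\sum_j\lambda_j\hat z_j^{\otimes k}$ have weight $A$. If $p$ is a form of degree $k$, Euler's identity gives $G_p=\nabla p/k$ on the sphere. Hence $G_p\in V^d$, where $V$ is the $m_0$-dimensional space of forms of degree $k-1$. Lemma~\ref{prune}, with $W'=0$ and $a_j=\lambda_j\hat z_j$, gives
\[
\sum_j\lambda_jp(\hat z_j)=\sum_ja_j\cdot G_p(\hat z_j)=\sum_{i=1}^Nu_i\cdot G_p(z_i),\qquad\sum_i|u_i|\le(1+\eta)A.
\]
By Lemma~\ref{riesz}, the $i$th term is a combination of $2k$ values of $p$ on the sphere, with total absolute weight $|u_i|$. The points come in antipodal pairs $y_{j+k}=-y_j$, and $p(-y)=(-1)^kp(y)$, so $k$ points suffice for each $i$.
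\end{proof}

Algorithm~\ref{alg} records the procedure. Given the values of bases of $V$ and $W'$ at the points, it takes a number of arithmetic operations and square roots that is polynomial in $s$, $n$ and $N$.

\begin{algorithm}[ht]
\caption{Pruning with vector weights}\label{alg}
\begin{algorithmic}
\State {\bf Inputs:} Points $\hat z_j$, nonzero vectors $a_j$ ($j=1,\dots,s$), the space $W$, and $N$ as in Lemma~\ref{prune}.
\State {\bf Outputs:} The pairs $(z_i,u_i)$, $i=1,\dots,N$, of Lemma~\ref{prune}.
\State Set $A=\sum_j|a_j|$ and list $n_j=\lceil sN|a_j|/A\rceil$ copies of each pair $(\hat z_j,a_j/n_j)$.
\While{the list has more than $N$ entries}
\State Compute the projection $\Pi$ for the current list and set $u\gets\Pi u$.
\State Among the $i$ with $I-\Pi_{ii}$ invertible, minimize $u_i^\top(I-\Pi_{ii})^{-1}u_i$.
\State Let $b$ have $i$th entry $(I-\Pi_{ii})^{-1}u_i$ and zeros elsewhere.
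\State Set $u\gets u-(I-\Pi)b$ and delete entry $i$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Exact Higher Order Unscented Transform}\label{sec:transform}

We now match all moments through order $k$ at once. For a distribution on $B$ we lift the ball to the unit sphere of $\R^{d+1}$, where the nodes can move freely, and then project back.

\begin{definition}[The $k$-moment $\sigma$-points on a ball]\label{sigma}
Let $\eps>0$, and let $x_1,\dots,x_s\in B$ be points with real weights $\lambda_1,\dots,\lambda_s$. Write points of $\R^{d+1}$ as $z=(x,z_{d+1})$, and set
\[
\hat z_j=\big(x_j,\sqrt{1-|x_j|^2}\big),\quad a_j=\lambda_j\hat z_j,\quad
V=\{q(x):q\in\Pk_{k-1}\},\quad W'=\{q(x)z:q\in\Pk_{k-1}\}.
\]
Let $(z_i,u_i)$, $1\le i\le2m+\lceil m/\eps\rceil$, be given by Lemma~\ref{prune} with $\bar m=2m$ and $\eta=\eps$. For $0\le j<2k$, the \emph{$\sigma$-point} $\sigma_{ij}$ consists of the first $d$ coordinates of $y_j(z_i,u_i)$, and its \emph{weight} is
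\[
w_{ij}=(-1)^j\,|u_i|\,\gamma_j(z_i,u_i).
\]
\end{definition}

\begin{theorem}\label{ball}
Let $k\ge1$ and $\eps>0$. The $\sigma$-points of Definition~\ref{sigma} lie in $B$, and
\[
\sum_{i,j}w_{ij}\,p(\sigma_{ij})=\sum_j\lambda_jp(x_j)\quad\text{for all }p\in\Pk_k,\qquad
\sum_{i,j}|w_{ij}|\le(1+\eps)\sum_j|\lambda_j|.
\]
Consequently, every random vector $X$ with values in $B$ has a rule with degree of exactness $k$, condition number at most $1+\eps$, and at most
\[
2k\big(2m+\lceil m/\eps\rceil\big)
\]
nodes, all in $B$.
\end{theorem}

\begin{proof}
The $\sigma$-points are projections of unit vectors, so they lie in $B$. Regard $p\in\Pk_k$ as a function on $\R^{d+1}$ that does not depend on the last coordinate. Then
\[
G_p(z)=\frac1k\big(\nabla p(x),0\big)+\Big(p(x)-\frac1k\,x\cdot\nabla p(x)\Big)z.
\]
The components of $\nabla p$ lie in $\Pk_{k-1}$. So does $p-x\cdot\nabla p/k$, because its terms of degree $k$ cancel by Euler's identity. Hence $G_p\in V^{d+1}+W'$, and Lemmas~\ref{prune} and~\ref{riesz} give
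\[
\sum_j\lambda_jp(x_j)=\sum_ja_j\cdot G_p(\hat z_j)=\sum_iu_i\cdot G_p(z_i)=\sum_{i,j}w_{ij}\,p(\sigma_{ij}).
\]
They also give $\sum_{i,j}|w_{ij}|=\sum_i|u_i|\le(1+\eps)\sum_j|\lambda_j|$. For the last assertion, start from the positive rule of Theorem~\ref{richter} with $\mathcal F=\Pk_k$ and $\Omega=B$.
\end{proof}

For the four moments of the HOUT, the count is $8(2m+\lceil m/\eps\rceil)$ with $m=\binom{d+3}{3}$. If $X$ is a finite ensemble, the $\sigma$-points are computed directly from it by Algorithm~\ref{alg} and \eqref{circle}. For fixed $k$ this takes a number of operations, including square roots and trigonometric functions, that is polynomial in $s$, $d$ and $1/\eps$.

The next theorem drops the assumption of bounded support. Its proof is in Appendix~\ref{app:general}.

\begin{theorem}\label{general}
Let $k\ge3$ and $0<\eps\le1$. Every random vector $X$ in $\R^d$ with $\E|X|^k<\infty$ has a rule with degree of exactness $k$ such that
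\begin{equation}\label{local}
\sum_i|w_i|\le1+\eps,\qquad\sum_i|w_i|\,|\sigma_i|^k\le(1+\eps)\,\E|X|^k,
\end{equation}
and the number of nodes is at most
\[
(k+1)\Big(m+3+\Big\lceil\frac{6\cdot2^{k/2}(m+3)}{\eps}\Big\rceil\Big)\le C_k\frac{d^{k-1}}{\eps}.
\]
\end{theorem}

An affine change of variables allows the second bound to be centered at the mean, or measured in any other Euclidean norm. Localization turns exactness into an error bound of the kind proposed in \cite[Section~6]{EB}.

\begin{corollary}\label{error}
Let $f$ be continuous and $p\in\Pk_k$. The rule for $X$ in Theorem~\ref{ball} has error at most $(2+\eps)\max_B|f-p|$. If $|f(x)-p(x)|\le a+b|x|^k$ on $\R^d$ with $a,b\ge0$, the rule in Theorem~\ref{general} has error at most $(2+\eps)(a+b\,\E|X|^k)$.
\end{corollary}

\begin{proof}
The errors for $f$ and $f-p$ are equal. Bound $\E|f(X)-p(X)|$ and $\sum_i|w_i||f(\sigma_i)-p(\sigma_i)|$ separately.
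\end{proof}

The HOUT needs only the moments as input. In that setting we still obtain exactness and good conditioning, but we give up localization.

\begin{corollary}\label{moments}
Let $k\ge1$, $\eps>0$, and let $\mathcal L$ be any linear functional on $\Pk_k$ with $\mathcal L(1)=1$. There is a rule that agrees with $\mathcal L$ on $\Pk_k$, has condition number at most $1+\eps$, and has at most $6km+1$ nodes in $\R^d$. It is obtained from $\mathcal L$ by polynomial interpolation and Definition~\ref{sigma}.
\end{corollary}

\begin{proof}
The points $x_\nu=\nu/k$, where $\nu$ is a multi-index of order at most $k$, lie in $B$ and are unisolvent for $\Pk_k$. Let $l_\nu$ be their Lagrange polynomials. For $R>0$ and $p\in\Pk_k$,
\[
\mathcal L(p)-p(0)=\sum_\nu\lambda_\nu\,p(Rx_\nu),\qquad\lambda_\nu=\mathcal L\big(l_\nu(\cdot/R)\big)-l_\nu(0).
\]
Each $\lambda_\nu$ is a polynomial in $1/R$ without constant term. Choose $R$ so that $\sum_\nu|\lambda_\nu|\le\eps/2$. Theorem~\ref{ball}, with its parameter equal to $1$ and rescaled to the ball $RB$, replaces the sum by one with at most $6km$ nodes and total absolute weight at most $\eps$. Add the node $0$ with weight $1$.
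\end{proof}

\begin{remark}
In Corollary~\ref{moments} the number of nodes does not depend on $\eps$, but the radius $R$ does. So there is no trade-off between $N$ and $\kappa$ unless the nodes are localized. The tendency of sparse rules to hide distant nodes behind small weights was also noted in \cite{UUT}.
\end{remark}

\section{Optimality}\label{sec:optimal}

One lower bound shows that Theorems~\ref{decomp}, \ref{ball} and~\ref{general} all have the right order. It uses only the moment tensor of order $k$.

\begin{theorem}\label{lower}
Let $k\ge3$, $d\ge1$ and $0\le\eps\le1$. There is a finitely supported random vector $X$ on the unit sphere of $\R^d$ such that every rank-1 decomposition of $\E[X^{\otimes k}]$ of weight at most $1+\eps$ has length at least
\[
c_k\,\frac{d^k}{1+\eps d}.
\]
For even $k$, the vector $X$ can be chosen with mean zero.
\end{theorem}

\begin{corollary}\label{sharp}
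Let $k\ge3$, $d\ge2$ and $0\le\eps\le1$. Each of the following numbers lies between $c_kd^k/(1+\eps d)$ and $C_kd^k/(1+\eps d)$.
\begin{enumerate}
\item The least $N$ such that every distribution on $B$ has a rule with degree of exactness $k$, condition number at most $1+\eps$, and at most $N$ nodes, all in $B$.
\item The least $N$ such that every distribution on $\R^d$ with a finite $k$th moment has a rule with degree of exactness $k$ and at most $N$ nodes that satisfies \eqref{local}.
\item The least $N$ such that every symmetric $k$-tensor $T$ on $\R^d$ has a rank-1 decomposition of length at most $N$ and weight at most $(1+\eps)\|T\|_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\eps\ge1/d$ the upper bounds are Theorems~\ref{ball}, \ref{general} and~\ref{decomp}. For $\eps<1/d$ they follow from Theorem~\ref{richter}, with $\mathcal F$ spanned by $\Pk_k$ and $|x|^k$, and from Carath\'eodory's theorem.

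Let $X$ be as in Theorem~\ref{lower}, and put $T=\E[X^{\otimes k}]$. In the first two cases a rule gives $T=\sum_iw_i\sigma_i^{\otimes k}$. After normalizing the nonzero nodes, this is a decomposition of weight $\sum_i|w_i||\sigma_i|^k\le1+\eps$. In the third case, use $\|T\|_*\le1$.
\end{proof}

To prove Theorem~\ref{lower} we place $X$ on the maximizers of a form $P$, with one atom in each of many disjoint cells. A decomposition of nearly minimal weight must stay close to the maximizers. If it is short, it misses most cells, and a second form detects this.

Let $r\le q$ be powers of two with $4k^2q^2\le d$, and put $g=q/r$. Consider vectors $\xi=(\xi^1,\dots,\xi^{2k})$ with $\xi^b\in\R^q$. We divide the coordinates of each $\xi^b$ into \emph{pieces}. For $b\le2k-2$ each coordinate is a piece. For $b=2k-1$ and $b=2k$ there are $r$ pieces, each of $g$ consecutive coordinates. Let $\xi^b_l$ be the projection of $\xi^b$ onto its $l$th piece. Define the quadratic map
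\[
Q(\xi)=\Big(\big(\xi^b(\xi^{b'})^\top\big)_{b<b'},\ \big(\tfrac12|\xi^b_l|^2\big)_{b,l}\Big).
\]
Expanding the squares gives
\begin{equation}\label{Qnorm}
|Q(\xi)|^2=\omega^2|\xi|^4-\tfrac14H(\xi),\qquad\omega^2=\frac12-\frac1{8k},
\end{equation}
where $\omega>0$ and
\[
H(\xi)=\sum_{b=1}^{2k}\Big(|\xi^b|^2-\frac{|\xi|^2}{2k}\Big)^2+\sum_{b=1}^{2k}\Big(|\xi^b|^4-\sum_l|\xi^b_l|^4\Big).
\]
Each term in the two sums over $b$ is nonnegative.

Write $y\in\R^d$ as $(\xi,Y,y_0)$ followed by unused coordinates, where $Y$ ranges over the target space of $Q$ and $y_0\in\R$. This requires at most $\binom{2k}2q^2+4kq+1\le4k^2q^2$ coordinates. Let $\beta$ be the maximum of $|y_0|^{k-3}|Y||\xi|^2$ on $B$, with the first factor read as $1$ when $k=3$. It is attained when $y_0^2=1-3/k$, $|Y|^2=1/k$ and $|\xi|^2=2/k$. Define
\[
P(y)=\frac{y_0^{k-3}\,\langle Y,Q(\xi)\rangle}{\omega\beta}.
\]
This is a form of degree $k$, and $|P|\le1$ on $B$ by \eqref{Qnorm}.

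For $j=1,\dots,k$, let $Y^j\in\R^{q\times q}$ be the component of $Y$ indexed by $(b,b')=(2j-1,2j)$. A \emph{cell} $I$ is a choice of one piece in each $\xi^b$, so the number of cells is
\[
M=q^{2k-2}r^2.
\]
A cell selects one entry in each of $Y^1,\dots,Y^{k-1}$ and one $g\times g$ block in $Y^k$. Accordingly, the coefficients of a $k$-linear form $\Delta$ on $\R^{q\times q}$ split into matrices $\Delta_I\in\R^{g\times g}$, one for each cell. Let $\|\Delta\|$ be the maximum of $|\Delta|$ over arguments of unit norm, and set
\[
p_\Delta(y)=\Delta(Y^1,\dots,Y^k).
\]

Number the entries of a $q\times q$ matrix by $0,\dots,q^2-1$, and the coordinates of $\R^g$ by $\Z/g\Z$. If $I$ selects the entries $i_1,\dots,i_{k-1}$, let $a(I)=i_1+\dots+i_{k-1}\bmod g$. For each cell we will choose a vector $s_I\in\{\pm g^{-1/2}\}^g$. Put $v_I=e_{a(I)}s_I^\top\in\R^{g\times g}$.

Define a point $x_I=(\xi,Y,y_0)$, with unused coordinates zero, as follows. Each $\xi^b$ is supported on the piece chosen by $I$. On that piece it equals $1/k$ if $b\le2k-2$, it equals $e_{a(I)}/k$ if $b=2k-1$, and it equals $s_I/k$ if $b=2k$. Let $Y=k^{-1/2}Q(\xi)/|Q(\xi)|$ and $y_0=\sqrt{1-3/k}$. Then $|\xi|^2=2/k$ and $H(\xi)=0$, so
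\begin{equation}\label{atoms}
|x_I|=1,\qquad P(x_I)=1,\qquad p_\Delta(x_I)=(2\omega k^{3/2})^{-k}\langle\Delta_I,v_I\rangle.
\end{equation}
The following two lemmas are proved in Appendices~\ref{app:peak} and~\ref{app:test}.

\begin{lemma}\label{peak}
For every unit vector $y\in\R^d$ there is a cell $I(y)$ such that every $\Delta$ with $\Delta_{I(y)}=0$ satisfies
\[
|p_\Delta(y)|\le13k^{3/2}\,\|\Delta\|\sqrt{1-|P(y)|}.
\]
\end{lemma}

\begin{lemma}\label{test}
The vectors $s_I$ can be chosen so that the following holds. For every set $\cA$ of at most $M/40$ cells, there is a $k$-linear form $\Delta$ with
\[
\Delta_I=0\ \text{ for }I\in\cA,\qquad\|\Delta\|\le K_kr,\qquad\frac1M\sum_I\langle\Delta_I,v_I\rangle\ge\frac14.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{lower}]
For even $k$, multiplying $X$ by an independent random sign makes its mean zero and does not change $\E[X^{\otimes k}]$. So it suffices to prove the first assertion.

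Choose the $s_I$ by Lemma~\ref{test}, and let $X$ be uniform on the $M$ points $x_I$. Suppose that $\E[X^{\otimes k}]=\sum_{i=1}^N\lambda_iy_i^{\otimes k}$ has weight at most $1+\eps$ and $N\le M/40$. By \eqref{atoms}, $\sum_i\lambda_iP(y_i)=\E[P(X)]=1$, and therefore
\[
\sum_i|\lambda_i|\big(1-|P(y_i)|\big)\le\eps.
\]
Take $\Delta$ from Lemma~\ref{test} for $\cA=\{I(y_1),\dots,I(y_N)\}$. By \eqref{atoms}, Lemma~\ref{peak} and the Cauchy--Schwarz inequality,
\[
\tfrac14(2\omega k^{3/2})^{-k}\le\E[p_\Delta(X)]=\sum_i\lambda_ip_\Delta(y_i)\le13k^{3/2}K_k\,r\sqrt{(1+\eps)\eps}.
\]
Hence $r^2\eps\ge\eps_k$, for a constant $\eps_k>0$ depending only on $k$. In other words, $r^2\eps<\eps_k$ forces $N>q^{2k-2}r^2/40$.

Suppose that $d\ge4k^2$ and $\eps<\eps_k$. Let $q$ be the largest power of two with $4k^2q^2\le d$, so that $q^2>d/(16k^2)$. Let $r\le q$ be the largest power of two with $r^2\eps<\eps_k$. Then either $r=q$ or $r^2\ge\eps_k/(4\eps)$. In both cases $q^{2k-2}r^2/40\ge c_kd^k/(1+\eps d)$.

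If $d<4k^2$ or $\eps\ge\eps_k$, it is enough to force $N\ge d^{k-1}/k!$, which we do by counting dimensions. The symmetric $k$-tensors form a space of dimension $D=\binom{d+k-1}k\ge d^k/k!$. Those with a decomposition of length $N$ are covered by the images of the finitely many polynomial maps $(b_1,\dots,b_N)\mapsto\sum_i\pm b_i^{\otimes k}$ on $\R^{Nd}$. They form a null set when $Nd<D$. The space has a basis $z_1^{\otimes k},\dots,z_D^{\otimes k}$ with $|z_j|=1$, and the positive combinations of this basis form an open cone. So one of them has no decomposition of length less than $D/d$. Rescale its coefficients to sum to $1$, and use them as the probabilities $\Pr(X=z_j)$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conclusions}

For each fixed degree $k\ge3$, exact moment matching with localized nodes and condition number $1+\eps$, $0\le\eps\le1$, costs on the order of $d^k/(1+\eps d)$ function evaluations in the worst case. Three questions remain.

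First, we have not determined the constants. The count in Theorem~\ref{ball} falls below Tchakaloff's bound only when $\eps d$ is large in terms of $k$. For $k=4$ and $\eps=1$ this requires $d>92$. We have not tested the method numerically.

Second, the localized rules are built from an ensemble rather than from the moments alone. Finding a starting decomposition of least weight from a tensor would compute its nuclear norm, which is NP-hard \cite{FL}. It would be useful to know how much localization can be achieved efficiently in Corollary~\ref{moments}.

Third, our nodes lie in a ball containing the support, and not necessarily in the support itself. The trade-off for other domains, such as the cube or the simplex, is not settled here.

\appendix

\section{Proof of Theorem~\ref{general}}\label{app:general}

If $X=0$ almost surely, one node suffices. Otherwise we scale so that $\E|X|^k=1$. By Theorem~\ref{richter} there is a positive rule with nodes $x_j$ and weights $\pi_j$ that is exact on $\Pk_k$ and on $|x|^k$. Set
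\[
\hat z_j=\frac{(1,x_j)}{\sqrt{1+|x_j|^2}},\qquad\lambda_j=\pi_j(1+|x_j|^2)^{k/2},\qquad A=\sum_j\lambda_j.
\]
By convexity, $A\le2^{k/2-1}\sum_j\pi_j(1+|x_j|^k)=2^{k/2}$.

Write points of $\R^{d+1}$ as $y=(y^0,y')$, and put $\psi_0(y)=|y^0|^k$ and $\psi_1(y)=|y'|^k$. For $p\in\Pk_k$, let $\tilde p$ be the form of degree $k$ with $\tilde p(1,x)=p(x)$. Then
\begin{equation}\label{lift}
\sum_j\lambda_j\tilde p(\hat z_j)=\E[p(X)],\qquad\sum_j\lambda_j\psi_0(\hat z_j)=\sum_j\lambda_j\psi_1(\hat z_j)=1.
\end{equation}

Apply Lemma~\ref{prune} with $a_j=\lambda_j\hat z_j$ and $\eta=2^{-k/2}\eps/12$. For $V$ take the $m$-dimensional space of forms of degree $k-1$ on $\R^{d+1}$, and for $W'$ take the span of the three fields $z$, $G_{\psi_0}$ and $G_{\psi_1}$. With $\bar m=m+3$ we obtain $N=\bar m+\lceil6\cdot2^{k/2}\bar m/\eps\rceil$ pairs $(z_i,u_i)$. Let $\alpha_i$ be their angles in \eqref{angle}, and abbreviate $y_{ij}=y_j(z_i,u_i)$ and $\gamma_{ij}=\gamma_j(z_i,u_i)$. Since $G_{\tilde p}=\nabla\tilde p/k\in V^{d+1}$, Lemma~\ref{riesz} gives
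\begin{equation}\label{exact}
\E[p(X)]=\sum_iu_i\cdot G_{\tilde p}(z_i)=\sum_{i,j}(-1)^j|u_i|\gamma_{ij}\,\tilde p(y_{ij}).
\end{equation}
Exactness on the field $z$ says that $\sum_i|u_i|\cos\alpha_i=A$. Hence
\begin{equation}\label{smallangle}
\sum_i|u_i|(1-\cos\alpha_i)\le\eta A\le\eps/12.
\end{equation}

Next let $\psi$ be $\psi_0$ or $\psi_1$, so that $\psi(y)=|Ey|^k$ for an orthogonal projection $E$. Along a great circle $y(\theta)$ of unit speed, $\phi(\theta)=\psi(y(\theta))$ is $C^2$, and
\begin{align*}
\phi'&=k|Ey|^{k-2}\,Ey\cdot E\dot y,\\
\phi''&=k(k-2)|Ey|^{k-4}(Ey\cdot E\dot y)^2+k|Ey|^{k-2}\big(|E\dot y|^2-|Ey|^2\big),
\end{align*}
with both derivatives zero where $Ey=0$. Thus $0\le\phi\le1$, $|\phi'|\le k$ and $|\phi''|\le k^2$. In \eqref{circle} we have $\theta_0=\alpha/k$ and $\gamma_0\ge(\sin\alpha)^2/\alpha^2\ge1-\alpha^2/3$, with $\gamma_0=1$ when $\alpha=0$. By Taylor's theorem,
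\begin{align*}
\sum_j\gamma_j\phi(\theta_j)
&\le\phi(\alpha/k)+\frac{\alpha^2}3
\le\phi(0)+\frac{\phi'(0)}k\alpha+\frac{5\alpha^2}6\\
&\le\phi(0)\cos\alpha+\frac{\phi'(0)}k\sin\alpha+\frac{5\alpha^2}6+\frac{\alpha^2}2+\frac{\alpha^3}6.
\end{align*}
For $0\le\alpha\le\pi$, the last three terms sum to at most $2\alpha^2\le10(1-\cos\alpha)$. Multiply by $|u_i|$ and sum over $i$. Using \eqref{jet}, exactness on $G_\psi$, \eqref{lift} and \eqref{smallangle}, we get
\begin{equation}\label{psibound}
\sum_{i,j}|u_i|\gamma_{ij}\,\psi(y_{ij})\le\sum_iu_i\cdot G_\psi(z_i)+\frac{10\eps}{12}=1+\frac{5\eps}6.
\end{equation}

A term $c\,\tilde p(y)$ with $y^0\ne0$ equals $w\,p(\sigma)$, where $\sigma=y'/y^0$ and $w=c\,(y^0)^k$. Moreover $|w|=|c|\psi_0(y)$ and $|w||\sigma|^k=|c|\psi_1(y)$. Antipodal points give the same $\sigma$. So if all nonzero terms in \eqref{exact} have $y_{ij}^0\ne0$, then \eqref{exact} and \eqref{psibound} prove the theorem with $kN$ nodes.

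It remains to avoid the hyperplane $y^0=0$. Note that $z_i^0>0$. If $\sin\alpha_i=0$, the $i$th term is a multiple of $\tilde p(z_i)$ and needs no change. Otherwise let $t_i$ be the tangent vector in \eqref{angle}, take $\alpha_i'$ close to $\alpha_i$, and write
\[
u_i=|u_i|\frac{\sin\alpha_i}{\sin\alpha_i'}\,(z_i\cos\alpha_i'+t_i\sin\alpha_i')+|u_i|(\cos\alpha_i-\sin\alpha_i\cot\alpha_i')\,z_i.
\]
Apply Lemma~\ref{riesz} to the first summand. The second contributes a multiple of $\tilde p(z_i)$ whose coefficient tends to zero as $\alpha_i'\to\alpha_i$. The coordinate $y^0$ has isolated zeros on the circle, so the new points avoid the hyperplane for all $\alpha_i'\neq\alpha_i$ close enough to $\alpha_i$. The rule remains exact, and the sums in \eqref{psibound} depend continuously on the $\alpha_i'$. We can therefore keep them below $1+\eps$, using at most $(k+1)N$ nodes. \qed

\section{Proof of Lemma~\ref{peak}}\label{app:peak}

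Put $\delta=1-|P(y)|$. If $\xi=0$ or $Y=0$, then $\delta=1$ and any cell works, since $|p_\Delta(y)|\le\|\Delta\|$. Otherwise replace $\xi$ by $\xi/|\xi|$ and $Y$ by $Y/|Y|$. This does not decrease $|\Delta(Y^1,\dots,Y^k)|$. By the definition of $\beta$, for a suitable sign the vector $Z=\pm Q(\xi)/\omega$ satisfies $\langle Y,Z\rangle\ge1-\delta$. By \eqref{Qnorm}, $|Z|^2=1-H(\xi)/(4\omega^2)\le1$. It follows that $|Z|\ge1-\delta$ and
\begin{equation}\label{close}
|Y-Z|^2\le2\delta,\qquad H(\xi)\le8\omega^2\delta\le4\delta.
\end{equation}

Let $I(y)$ choose a piece of largest norm in each $\xi^b$, and let $\hat\xi^b$ be the projection onto that piece. We claim that
\begin{equation}\label{piece}
|\xi^b-\hat\xi^b|^2\le4kH(\xi).
\end{equation}
If $|\xi^b|^2\ge1/(4k)$, this follows from
\[
|\xi^b|^2|\xi^b-\hat\xi^b|^2=|\xi^b|^4-|\xi^b|^2|\hat\xi^b|^2\le|\xi^b|^4-\sum_l|\xi^b_l|^4\le H(\xi).
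\]
If $|\xi^b|^2<1/(4k)$, then $H(\xi)\ge1/(4k)^2$ and $|\xi^b-\hat\xi^b|^2\le1/(4k)$, which again gives \eqref{piece}.

Define $\hat Y^j=\pm\hat\xi^{2j-1}(\hat\xi^{2j})^\top/\omega$, with the same sign as in $Z$. This matrix is supported on the entry or block selected by $I(y)$. By \eqref{close}, \eqref{piece} and $1/\omega\le3/2$,
\[
|Y^j-\hat Y^j|\le\sqrt{2\delta}+\frac2\omega\sqrt{16k\delta}\le13\sqrt{k\delta}.
\]
Let $\tilde Y^j$ be the orthogonal projection of $Y^j$ onto the matrices with that support. Then $|\tilde Y^j|\le1$ and $|Y^j-\tilde Y^j|\le13\sqrt{k\delta}$. If $\Delta_{I(y)}=0$, then $\Delta(\tilde Y^1,\dots,\tilde Y^k)=0$. Changing the $k$ arguments one at a time gives $|\Delta(Y^1,\dots,Y^k)|\le13k\|\Delta\|\sqrt{k\delta}$. \qed

\section{Proof of Lemma~\ref{test}}\label{app:test}

We use three standard facts \cite{BLM,Ver}.
\begin{itemize}
\item (Sudakov--Fernique.) If two centered Gaussian processes satisfy $\E(U_x-U_{x'})^2\le\E(U'_x-U'_{x'})^2$ for all $x,x'$, then $\E\sup U\le\E\sup U'$.
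\item (Gaussian concentration.) If $f_1,\dots,f_n$ are $1$-Lipschitz functions of a standard Gaussian vector, then $\E\max_if_i\le\max_i\E f_i+\sqrt{2\log n}$.
\item (Bounded differences.) If a function $\Phi$ of $M$ independent variables changes by at most $2/M$ when one variable changes, then $\Pr(\Phi\le\E\Phi-t)\le e^{-Mt^2/2}$ for $t>0$.
\end{itemize}
Choose the $s_I$ independently and uniformly. For a fixed set $\cA$ of cells, let $\Delta^{\cA}$ have $\Delta^{\cA}_I=v_I$ for $I\notin\cA$ and $\Delta^{\cA}_I=0$ for $I\in\cA$.

\medskip\noindent\emph{Step 1: the expected norm of $\Delta^\cA$.}
Divide the entries of each of the $k$ arguments into $g$ classes indexed by $\Z/g\Z$. In the first $k-1$ arguments, the class of an entry is its number modulo $g$. In the last argument it is the position of its row within that row's piece. Every class has $h=q^2/g$ entries, and $h/g=r^2\ge1$. The nonzero coefficients of $\sqrt g\,\Delta^\cA$ are independent random signs, and their classes lie in
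\[
\Lambda=\{a\in(\Z/g\Z)^k:a_1+\dots+a_{k-1}=a_k\}.
\]
Let $\Gamma$ be the $k$-linear form with independent standard Gaussian coefficients in all positions whose classes lie in $\Lambda$, and zeros elsewhere. Conditioning on the signs of the coefficients in cells outside $\cA$ and applying Jensen's inequality gives
\begin{equation}\label{jensen}
\sqrt g\,\E\|\Delta^\cA\|\le\sqrt{\pi/2}\;\E\|\Gamma\|.
\end{equation}

A unit vector in the $j$th argument can be written class by class as $(\rho^j_bx^j_b)_{b\in\Z/g\Z}$, where $\rho^j$ is a unit vector in $\R^g$ and each $x^j_b$ is a unit vector in $\R^h$. Let $\Gamma(\rho,x)$ be the resulting value of $\Gamma$, and set $f_\rho=\sup_x\Gamma(\rho,x)$. By symmetry, $f_\rho=\sup_x|\Gamma(\rho,x)|$. The unit sphere of $\R^g$ has a $1/(2k)$-net $\mathcal N$ with at most $(1+4k)^g$ points. Since $\Gamma(\rho,x)$ is $k$-linear in $\rho$ for each $x$,
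\[
\|\Gamma\|\le2\max_{\rho\in\mathcal N^k}f_\rho.
\]

Fix $\rho$, and let $\pi^j_b$ be the sum of $\prod_{i=1}^k(\rho^i_{a_i})^2$ over the $a\in\Lambda$ with $a_j=b$. Any $k-1$ coordinates of an element of $\Lambda$ can be chosen freely and determine the remaining one. Hence $\pi^j_b=(\rho^j_b)^2\vartheta^j_b$, where $\vartheta^j_b\ge0$ and $\sum_b\vartheta^j_b=1$. By the Cauchy--Schwarz inequality, $\sum_b(\pi^j_b)^{1/2}\le1$. Changing one tensor factor at a time shows that
\[
\E\big(\Gamma(\rho,x)-\Gamma(\rho,\tilde x)\big)^2\le k\sum_{j,b}\pi^j_b\,|x^j_b-\tilde x^j_b|^2.
\]
Compare with the process $\sqrt k\sum_{j,b}(\pi^j_b)^{1/2}\,\zeta^j_b\cdot x^j_b$, where the $\zeta^j_b$ are independent standard Gaussian vectors in $\R^h$. The Sudakov--Fernique inequality gives $\E f_\rho\le k^{3/2}\sqrt h$. Each $f_\rho$ is a $1$-Lipschitz function of the coefficients of $\Gamma$, so
\[
\E\|\Gamma\|\le2k^{3/2}\sqrt h+2\sqrt{2kg\log(1+4k)}.
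\]
Together with \eqref{jensen} and $h/g=r^2\ge1$, this yields
\[
\E\|\Delta^\cA\|\le\frac{K_kr}{10},\qquad K_k=10\sqrt{2\pi}\Big(k^{3/2}+\sqrt{2k\log(1+4k)}\Big).
\]

\medskip\noindent\emph{Step 2: all sets $\cA$ at once.}
For $|\cA|\le M/40$, define
\[
\Phi_\cA=\max\Big\{\frac1M\sum_I\langle\Delta_I,v_I\rangle\ :\ \|\Delta\|\le K_kr,\ \ |\Delta_I|\le1\text{ for all }I,\ \ \Delta_I=0\text{ for }I\in\cA\Big\}.
\]
The constraint set does not depend on the $s_I$ and contains $0$, so $\Phi_\cA\ge0$. By Step~1 and Markov's inequality, it contains $\Delta^\cA$ with probability at least $9/10$. Hence $\E\Phi_\cA\ge\frac9{10}\cdot\frac{39}{40}\ge\frac34$. Changing one $s_I$ changes $\Phi_\cA$ by at most $2/M$, and therefore
\[
\Pr(\Phi_\cA<1/4)\le e^{-M/8}.
\]
The number of sets $\cA$ with $|\cA|\le M/40$ is at most $(40e)^{M/40}<e^{0.12M}$. Since $0.12<1/8$, with positive probability $\Phi_\cA\ge1/4$ for all of them. \qed

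\begin{thebibliography}{99}\small

\bibitem{CUT} N.~Adurthi, P.~Singla, and T.~Singh, \emph{Conjugate unscented transformation: Applications to estimation and control}, J. Dyn. Syst. Meas. Control, 140 (2018), 030907.

\bibitem{AB} H.~Avron and C.~Boutsidis, \emph{Faster subset selection for matrices and applications}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~1464--1499.

\bibitem{BaT} C.~Bayer and J.~Teichmann, \emph{The proof of Tchakaloff's theorem}, Proc. Amer. Math. Soc., 134 (2006), pp.~3035--3040.

\bibitem{BNT} F.~B\v{e}l\'{\i}k, A.~Narayan, and J.~Turnage, \emph{Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares}, arXiv:2609.09506, 2026.

\bibitem{BlT} G.~Blekherman and Z.~Teitler, \emph{On maximum, typical and generic ranks}, Math. Ann., 362 (2015), pp.~1021--1031.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

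\bibitem{BM} J.~Buczy\'nski and M.~Micha{\l}ek, \emph{The asymptotics of maximal rank of three-way tensors}, arXiv:2611.34052, 2026.

\bibitem{dHM} F.~R. de~Hoog and R.~M.~M. Mattheij, \emph{Subset selection for matrices}, Linear Algebra Appl., 422 (2007), pp.~349--359.

\bibitem{dDK} P.~J. di~Dio and M.~Kummer, \emph{The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions}, Math. Ann., 380 (2021), pp.~267--291.

\bibitem{EB} D.~Easley and T.~Berry, \emph{A higher order unscented transform}, arXiv:2006.13429, 2020.

\bibitem{GenUT} D.~Ebeigbe, T.~Berry, et al., \emph{A generalized unscented transformation for probability distributions}, arXiv:2104.01958, 2021.

\bibitem{ERV} A.~A. Erg\"ur, J.~Rebollo Bueno, and P.~Valettas, \emph{Approximate real symmetric tensor rank}, arXiv:2207.12529, 2022.

\bibitem{FL} S.~Friedland and L.-H. Lim, \emph{Nuclear norm of higher-order tensors}, Math. Comp., 87 (2018), pp.~1255--1281.

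\bibitem{JU} S.~J. Julier and J.~K. Uhlmann, \emph{Unscented filtering and nonlinear estimation}, Proc. IEEE, 92 (2004), pp.~401--422.

\bibitem{KT} K.~Kozhasov and J.~Tonelli-Cueto, \emph{Probabilistic bounds on best rank-one approximation ratio}, arXiv:2201.02191, 2022.

\bibitem{MN} G.~Migliorati and F.~Nobile, \emph{Stable high-order randomized cubature formulae in arbitrary dimension}, arXiv:1812.07761, 2018.

\bibitem{UUT} R.~Minnozzi and M.~Sagliano, \emph{A unified unscented transform for uncertainty quantification and propagation}, arXiv:2611.41604, 2026.

\bibitem{Nes} Yu.~Nesterov, \emph{Random walk in a simplex and quadratic optimization over convex polytopes}, CORE Discussion Paper 2003/71, 2003.

\bibitem{Ri} H.~Richter, \emph{Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten}, Bl. Deutsch. Ges. Versicherungsmath., 3 (1957), pp.~147--162.

\bibitem{Riesz} M.~Riesz, \emph{Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome}, Jahresber. Deutsch. Math.-Verein., 23 (1914), pp.~354--368.

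\bibitem{Tch} V.~Tchakaloff, \emph{Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs}, Bull. Sci. Math., 81 (1957), pp.~123--134.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{WYS} Y.~Wang, A.~W. Yu, and A.~Singh, \emph{On computationally tractable selection of experiments in measurement-constrained regression models}, arXiv:1601.02068, 2016.

\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric Series}, Vol.~II, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
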